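# Short Recursive Clauses Are Hard to Predict under the Uniform Distribution, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen [1993] proved that two simple classes of recursive logic programs are cryptographically hard to predict. His distributions never present an intermediate subgoal as an example, and he left open whether the classes become learnable under distributional assumptions. We show that both remain hard when the description and the goal of each example are uniformly random. We assume that learning with errors (LWE) is hard with a superpolynomial modulus-to-noise ratio. The result holds for determinate programs that always terminate and whose clauses have at most four body literals, at most two of them recursive. It also holds for a single local determinate clause with many recursive calls. In both cases the labels are computationally indistinguishable from noise that is independent of the description, even if the learner chooses the goals. For the first class, three random labeled goals per description would suffice for learning.

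## 1 Introduction

A recursive program is defined in terms of its own answers, so examples of the target predicate are also examples of its subgoals. This suggests that recursion should be manageable when the training data cover the subgoals well.

The standard negative results do not address this possibility. Cohen [1993, Theorems 9 and 10] showed that two classes are hard to predict: programs made of short determinate clauses, and programs made of one local determinate clause. In both proofs an example consists of an input string and a configuration of a Turing machine, and the configuration is always the initial one. In his Section 6.4, Cohen points out that all other configurations have probability zero, and suggests that learning may be possible for specific distributions.

There is reason to take the suggestion seriously. With predicates of bounded arity, a description has only polynomially many goals. If goals are uniform, the learner receives many examples of every intermediate step, and padding cannot prevent this. For ordinary circuits, separate examples of every gate, presented in order, are enough for efficient learning [Rivest and Sloan, 1988]. Thus the hardness of circuits on uniform inputs [Kharitonov, 1992] does not settle the question.

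In this paper we show that, under LWE, both classes are hard under the uniform distribution. We construct programs that compute a pseudorandom function and use its output to mask every step of that same computation.

Section 3 states the results. Section 4 builds two networks from an idealized component, a router whose setting is hidden. Section 5 implements the routers with ordinary clauses and proves that they reveal nothing. Section 6 shows that a little more supervision makes short clauses learnable.

## 2 Preliminaries

### 2.1 The learning model

We follow Section 6 of Cohen [1993]. An instance is a ground goal $e$ with a set $D$ of ground description atoms. It is positive for a program $P$ and background theory $K$ if $P\wedge K\wedge D\vdash e$. The learner knows $K$ and may output any hypothesis that can be evaluated in polynomial time.

We use Cohen's notions of determinacy, depth and locality. In a determinate clause, each new variable has at most one binding given the earlier ones. The locality of a clause is the size of the largest group of literals linked by variables that are not in the head.

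Our goals have the form $\mathit{holds}(o,v)$, where $o$ names a string $x\in\{0,1\}^n$ and $v$ belongs to a set $N$ of constants. Every recursive call will again be such a goal. The string is described as in Cohen's two proofs:

- For multi-clause programs, $D$ contains $\mathit{true}_i(o)$ or $\mathit{false}_i(o)$ for each $i$.
- For one-clause programs, $D$ contains the atoms $\mathit{bit}_i(o,x_i)$ and a base case $\mathit{holds}(o,\top)$.

The *uniform distribution* draws $x\in\{0,1\}^n$ and $v\in N$ uniformly and independently for each example.

### 2.2 Networks

**Definition 1 (Network)** *A* network *is a finite set of nodes. Each node is a constant 0 or 1, an AND or OR of two nodes, or a* switch *$(i,u_0,u_1)$. On input $x$, the* active premises *of an AND or OR node are its two arguments. The only active premise of a switch is $u_{x_i}$, whose value it takes. Cycles are allowed, and values are given by the least fixed point.*

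A switch with $u_0=u_1$ is a *copy*. A network is *loop-free* if the graph of active premises is acyclic for every $x$. It is *conjunctive* if it has no OR node and no constant 0, and has a constant-1 node $\top$.

**Lemma 1** *A network on a node set $N$ can be translated into a program that proves $\mathit{holds}(o,v)$ exactly when $v$ has value 1. The program and background theory have polynomial size, and the background theory depends only on $N$ and, in case (b), the choice of $\top$.*

*(a) A loop-free network gives determinate clauses of depth at most 1, arity at most 2 and locality at most 2. Each has at most four body literals, at most two of them recursive. Prolog execution terminates on every instance.*

*(b) A conjunctive network gives a single determinate clause of depth 2, arity at most 3 and locality 3.*

**Proof:** For (a), let $K$ contain the fact $\mathit{arc}_{v,u}(v,u)$ for all $v,u\in N$. Every clause has head $\mathit{holds}(X,C)$. Node $v$ contributes the following bodies.

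| Node $v$ | Bodies |
|---|---|
| constant 0 | none |
| constant 1 | $\mathit{arc}_{v,v}(C,C)$ |
| $u\wedge u'$ | $\mathit{arc}_{v,u}(C,C_1)\wedge\mathit{arc}_{v,u'}(C,C_2)\wedge\mathit{holds}(X,C_1)\wedge\mathit{holds}(X,C_2)$ |
| $u\vee u'$ | $\mathit{arc}_{v,u}(C,C_1)\wedge\mathit{holds}(X,C_1)$, and likewise for $u'$ |
| $(i,u_0,u_1)$ | $\mathit{false}_i(X)\wedge\mathit{arc}_{v,u_0}(C,C_1)\wedge\mathit{holds}(X,C_1)$, and likewise for $\mathit{true}_i$ and $u_1$ |

Left-to-right execution calls only active premises, so it terminates.

For (b), let $K$ define $\mathit{next}_{v,u_0,u_1}(c,b,c')$ for all $v,u_0,u_1\in N$. Given a node $c$ and a bit $b$, it binds $c'$ to $u_b$ if $c=v$, and to $\top$ otherwise. A switch $v=(i,u_0,u_1)$ contributes

$$\mathit{bit}_i(X,Z)\wedge\mathit{next}_{v,u_0,u_1}(C,Z,C')\wedge\mathit{holds}(X,C')$$

to the body of the clause, with fresh variables $Z,C'$. An AND node $v=u\wedge u'$ contributes two such groups, using $\mathit{next}_{v,u,u}$ and $\mathit{next}_{v,u',u'}$. On goal $v$, the clause calls the active premises of $v$ and otherwise only the base case. ■

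### 2.3 Two tools

Let $\lambda$ be a security parameter. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Two oracles are *indistinguishable* if no probabilistic polynomial-time algorithm tells them apart with non-negligible advantage.

**Assumption (LWE)** *There are an efficiently computable modulus $q=2^k$, with $k\le\lambda$, and a noise distribution on the integers in $[-B,B]$, with $B/q$ negligible, such that the following holds. For uniform $s\in\{0,1\}^\lambda$, independent samples $(\mathbf a,\langle\mathbf a,s\rangle+\eta \bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^\lambda$ and noise $\eta$, are indistinguishable from uniform samples.*

This is the binary-secret form of the problem of Regev [2005]. It follows from the usual form, with a superpolynomial modulus-to-noise ratio and a smaller dimension [Goldwasser *et al.*, 2010; Brakerski *et al.*, 2013].

Let $G$ be the alternating group on eight points. In a product, the first factor is applied first. An *instruction* reads one input bit and selects one of two elements of $G$. All circuits have fan-in two.

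**Lemma 2 (Barrington [1989])** *Given a circuit $\varphi$ of depth $\Delta$ and elements $\sigma_0,\sigma_1\in G$, one can efficiently construct a sequence of $2^{O(\Delta)}$ instructions whose product on input $y$ is $\sigma_{\varphi(y)}$.*

The usual statement has $\sigma_0=1$ and $\sigma_1$ a 5-cycle. The form above follows by concatenation, since the 5-cycles generate $G$.

## 3 Recursive programs are not predictable under the uniform distribution

Our main result is the following.

**Theorem 1** *Assume LWE. For each of the two forms of program in Lemma 1, and each sufficiently large $\lambda$, there are a length $n\ge\lambda$, a set $N$, a background theory $K$ and programs $P_s$ of that form, for $s\in\{0,1\}^\lambda$, all of size polynomial in $\lambda$, with the following property. For uniform $s$, a polynomial-time learner given uniform examples of $P_s$ has negligible probability of producing a hypothesis with error at most $\frac12-\frac1n$.*

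In Cohen's notation, we obtain the following corollary.

**Corollary 1** *Under LWE, neither*

$$\mathcal L^{*,rec}_{12\text{-DET}}\cap\mathcal L^{*,rec}_{4\text{-LENGTH}}\cap\mathcal L^{*,rec}_{4\text{-LOCAL}}\qquad\text{nor}\qquad\mathcal L^{1,rec}_{33\text{-DET}}\cap\mathcal L^{1,rec}_{4\text{-LOCAL}}$$

*is polynomially predictable under the uniform distribution.*

We derive Theorem 1 from a stronger statement, which also shows that no reweighting or ordering of the goals helps.

**Theorem 2** *Assume LWE. There are polynomial-size networks $W_s$ on a common node set, with a common input length $n\ge\lambda$, and numbers $p_v$ independent of $s$, such that for uniform $s$ the following oracles are indistinguishable. Each takes a node $v$, draws a fresh uniform $x$, and returns $x$ with a label.*

- *The* real *oracle labels $x$ with the value of $v$ in $W_s$ on input $x$.*
- *The* noise *oracle uses an independent bit that is 1 with probability $p_v$.*

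*Some node $\mathit{top}$ has $p_{\mathit{top}}=\frac12$. The networks can be chosen loop-free, or they can be chosen conjunctive.*

**Proof of Theorem 1:** If $W_s$ has $m$ nodes, add $nm$ copies of $\mathit{top}$ and apply Lemma 1. Uniform examples of the resulting program can be drawn using the real oracle.

Given either oracle, run the learner and test its hypothesis on $n^3$ fresh examples. Enforce the time bounds on both the learner and the hypothesis. Accept if the observed error is below $\frac12-\frac3{4n}$.

With the noise oracle, every hypothesis has error at least $\frac12\cdot\frac n{n+1}\ge\frac12-\frac1{2n}$. By Hoeffding's inequality we accept with probability at most $e^{-n/8}$. With the real oracle, a hypothesis of error at most $\frac12-\frac1n$ is accepted with probability at least $1-e^{-n/8}$. By Theorem 2, such a hypothesis is produced with negligible probability. ■

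The idea behind Theorem 2 is as follows. A node that is always true cannot be told from one that fails on a hidden set of measure $2^{-\lambda}$. Given a few nodes that fail on hidden sets of equal measure, we build one that fails on a *new* set of that measure. We do this by secretly permuting wires. The permutation is invisible because all the wires fail equally often. An AND node then doubles the measure. After about $\lambda$ rounds, some node fails half the time.

## 4 Networks with hidden routers

In this section the input is a string $U\in\{0,1\}^\lambda$, which will later be a secret function of $x$. Let $\Gamma$ be the field with four elements. We identify its additive group with $\{0,1\}^2$.

**Definition 2 (Plan)** *A* router *has input nodes $\mathit{in}_c$ and output nodes $\mathit{out}_c$ for $c\in\Gamma$, and a* shift *$d:\{0,1\}^\lambda\to\Gamma$ computed in depth $O(\log\lambda)$. The only active premise of $\mathit{out}_c$ is $\mathit{in}_{c+d(U)}$. The inputs need not be distinct. A* plan *is a network with router outputs in place of switches.*

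Call $f'$ a *translate* of $f$ if $f'(U\oplus\tau)=f(U)$ for some fixed $\tau$ and all $U$.

**Definition 3 (Balanced plan)** *A plan is* balanced *if each node $v$ has an* intended function *$f_v$ such that:*

1. *outside an exceptional set of strings $U$ of measure $O(2^{-\lambda})$, every node $v$ has value $f_v(U)$;*
2. *in each router, the intended functions of the four inputs are translates of one another, and so are those of the four outputs;*
3. *the intended function of some node $\mathit{top}$ is a bit of $U$.*

The plans below, their intended functions and their translations are all computable in time polynomial in $\lambda$.

### 4.1 A conjunctive plan

**Lemma 3** *There is a balanced conjunctive plan of polynomial size.*

**Proof:** Read $U$ as an integer. The node $e_{j,i}$ is intended to be false exactly on the interval $[i2^j,(i+1)2^j)$. Make $e_{0,0},e_{0,1},e_{0,2}$ constant 1. The exceptional set is $\{0,1,2\}$.

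Fix $\omega\in\Gamma\setminus\{0,1\}$. For $j=0,\dots,\lambda-3$ and $i=3,4,5$, introduce a router with

$$\mathit{in}_0=\mathit{out}_0=e_{j,i},$$

whose other inputs are $e_{j,0},e_{j,1},e_{j,2}$. Let $J_c$ be the interval on which $\mathit{in}_c$ is intended to be false. These four intervals are disjoint. Set $d(U)=\omega c$ if $U\in J_c$, and $d(U)=1$ if $U$ is in none of them. The output $\mathit{out}_{(1+\omega)c}$ is intended to be false exactly on $J_c$. Finally, put

$$e_{j+1,i}=e_{j,2i}\wedge e_{j,2i+1}\quad(i=0,1,2),\qquad \mathit{top}=e_{\lambda-2,0}\wedge e_{\lambda-2,1}.$$

Aligned intervals of length $2^j$ are translates of one another, and $\mathit{top}$ is intended to be the leading bit of $U$. This gives conditions 2 and 3.

For condition 1, suppose that $e_{j,0},e_{j,1},e_{j,2}$ have their intended values, and consider $e_{j,i}$ with $i\ge3$.

- If $U\in J_0$, its only active premise is itself, so it is false in the least fixed point.
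- If $U\in J_c$ with $c\ne0$, its premise is $\mathit{in}_{\omega c}$. This is true because $\omega c\notin\{0,c\}$.
- Otherwise its premise is $\mathit{in}_1$, which is true.

Thus all four inputs have their intended values. On $J_c$, the false input is routed to position $c+\omega c$, so the outputs are also correct. Hence so are the AND nodes of the next level, and induction on $j$ completes the proof. ■

### 4.2 A loop-free plan

The previous plan obtains false values from circular calls. With OR nodes we can avoid these.

**Lemma 4** *There is a balanced plan of polynomial size whose active graph is acyclic for every $U$.*

**Proof:** Write $U=(z,u)$, where $z$ is a bit and $0\le u<2^{\lambda-1}$. For $a,b\in\{0,1\}$ we use two sequences of nodes:

- $g^{ab}_j$, for $0\le j\le\lambda-1$, is intended to be $\neg b$ if $z\ne a$ and $u<2^j$, and $b$ otherwise;
- $h^{ab}_j$, for $0\le j\le\lambda-2$, is intended to be $\neg b$ if $z\ne a$ and $2^j\le u<2^{j+1}$, and $b$ otherwise.

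These two functions are translates, by flipping bit $j$ of $u$. Make $g^{ab}_0$ the constant $b$. The exceptional set is $\{u=0\}$.

*Step routers.* For each $a,b$ and $j\le\lambda-2$, take a router with $\mathit{in}_0=g^{ab}_j$ and the other three inputs equal to $h^{ab}_j$. Its shift is $1\in\Gamma$ if $z=a$, and $0$ otherwise. When $z=a$, all its inputs are intended to be $b$. We can therefore give $\mathit{out}_c$ the intended function of $\mathit{in}_c$.

Let $g^{ab}_{j+1}$ combine $g^{ab}_j$ and $\mathit{out}_1$, by AND if $b=1$ and by OR if $b=0$. This agrees with its intended function. Note that the active premise of $\mathit{out}_1$ is $g^{ab}_j$ when $z=a$, and $h^{ab}_j$ otherwise.

*Reading routers.* The node $g^{ab}_{\lambda-1}$ is intended to be $a\oplus b\oplus z$. For each bit $U_i$, including $z$, take a router with $\mathit{in}_{(a,b)}=g^{ab}_{\lambda-1}$ and shift $(z,U_i)$. Then $\mathit{out}_{(a,b)}$ has intended function $U_i\oplus a\oplus b$. A bit and its negation are translates, so condition 2 holds. Any of the nodes $\mathit{out}_{(0,0)}$ can serve as $\mathit{top}$.

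*The nodes $h$.* The condition defining $h^{ab}_j$ is a conjunction of literals of $U$. These literals are supplied by the outputs $(0,0)$ and $(0,1)$ of the reading routers. Compute $h^{a0}_j$ from them by a tree of AND nodes, and $h^{a1}_j$ by a tree of OR nodes. Each tree node is intended to be the corresponding conjunction or disjunction.

For a given $U$, order the nodes as follows:

1. the nodes $g^{zb}_j$ and the outputs $\mathit{out}_1$ of their step routers, by increasing $j$;
2. the outputs $(0,0)$ and $(0,1)$ of the reading routers, whose active premises have the form $g^{zb}_{\lambda-1}$;
3. the trees for the nodes $h$;
4. the nodes $g^{ab}_j$ with $a\ne z$ and the outputs $\mathit{out}_1$ of their step routers, by increasing $j$;
5. the remaining router outputs.

Every node follows its active premises, so the active graph is acyclic. If $u\ne0$, the constants have their intended values, and induction along this order gives condition 1. ■

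## 5 Implementing the routers

We will implement each router by a permutation program that computes its shift from $x$ and $s$. The part that reads $U$ is masked by a second hidden value $V$, and the part that reads $V$ is masked by $U$.

Because the masking is circular, pseudorandomness of $U$ and $V$ is not enough for the proof. Our reduction must generate inputs whose hidden values depend on the unknown key in a prescribed way. Section 5.1 provides this using known techniques.

### 5.1 Blocks and words

A *block* is a string $(\mathbf a,\beta)\in\mathbb Z_q^\lambda\times\{0,1\}$ of $k\lambda+1$ bits. Define

$$F_s(\mathbf a,\beta)=\beta\oplus\operatorname{msb}(\langle\mathbf a,s\rangle\bmod q),$$

where msb is the most significant of the $k$ bits. Each $F_s$ takes both values equally often. As a function of the key and the block together, $F$ has circuits of depth $O(\log\lambda)$.

The *keyed source* returns independent uniform elements of $F_s^{-1}(0)$. The *uniform source* returns independent uniform blocks. The next lemma is the rounding argument of Banerjee, Peikert and Rosen [2012].

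**Lemma 5** *Under LWE, for uniform $s$, the two sources are indistinguishable.*

**Proof:** Map a sample $(\mathbf a,y)$ to $(\mathbf a,\operatorname{msb}(y))$. Uniform samples become uniform blocks. For $s\ne0$, the value $\langle\mathbf a,s\rangle$ is uniform, so noise changes its leading bit with probability at most $4B/q$. LWE samples therefore become samples of the keyed source, up to negligible statistical distance. ■

A *projection* is one of the functions $0,1,s_i,\neg s_i$ of the key. Flipping $\beta$ flips $F_s$. Flipping the leading bit of the $i$th coordinate of $\mathbf a$ adds $s_i$ to $F_s$ modulo 2. So for any projection $\rho$, flipping known bits turns a block from the keyed source into a uniform element of $F_s^{-1}(\rho(s))$. We call this *drawing a block for $\rho$*. This use of linearity follows Applebaum *et al.* [2009].

To pass from projections to shallow circuits, we use the randomization of Kilian [1988], in the manner of Applebaum [2011].

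**Lemma 6** *For $\Delta=O(\log\lambda)$ there are $M=\mathrm{poly}(\lambda)$ and a function $\mathit{Dec}:\{0,1\}^M\to\{0,1\}$ of depth $O(\log\lambda)$, taking both values equally often, with the following property. Given a circuit $\varphi$ of depth at most $\Delta$, one can efficiently sample a list of $M$ projections. For every $s$, the string of their values lies in $\mathit{Dec}^{-1}(\varphi(s))$, and is within statistical distance $2^{-\Omega(\lambda)}$ of uniform on that set.*

**Proof:** Let $T$ bound the length in Lemma 2 for depth $\Delta$, and pad shorter programs with identities. Fix $\chi:G\to\{0,1\}$ taking both values equally often. Number the elements of $G$, and let $\kappa:\{0,1\}^\lambda\to G$ be reduction modulo $|G|$. Put $M=1+\lambda T$ and

$$\mathit{Dec}(\beta,y_1,\dots,y_T)=\beta\oplus\chi(\kappa(y_1)\cdots\kappa(y_T)).$$

To sample, choose $\beta$ uniformly, and choose $\sigma_b$ uniformly in $\chi^{-1}(b\oplus\beta)$ for $b=0,1$. Lemma 2 gives instructions $\theta_1,\dots,\theta_T$ with product $\sigma_{\varphi(s)}$. Choose $r_1,\dots,r_{T-1}$ uniformly in $G$, and set $r_0=r_T=1$. For each $\ell$, and each value of the key bit read by $\theta_\ell$, choose $y_\ell$ uniformly in $\kappa^{-1}(r_{\ell-1}^{-1}\theta_\ell r_\ell)$. Once these choices are made, each output bit depends on at most one key bit, and so is a projection.

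Fix $s$. The elements $r_{\ell-1}^{-1}\theta_\ell r_\ell$ are uniform subject to having product $\sigma_{\varphi(s)}$. Let $\nu$ be the distribution that picks $\beta$ and $T$ group elements uniformly, and then picks uniform preimages under $\kappa$. Our output has distribution $\nu$ conditioned on $\mathit{Dec}=\varphi(s)$. This event has probability $\frac12$ under both $\nu$ and the uniform distribution, and those distributions are within $T|G|2^{-\lambda}$ of each other. ■

We now fix $\Delta$. Let $T_0=\mathrm{poly}(\lambda)$ bound the length of the programs that Lemma 2 gives for $F$. Choose $\Delta=O(\log T_0)$ so that any Boolean function of a product of $T_0+1$ instructions has depth at most $\Delta$. Multiplying in a balanced tree achieves this. Then take $M$ and $\mathit{Dec}$ from Lemma 6. The order of these choices matters: $\Delta$ depends on the computation for one block, and not on $M$.

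A *word* is a sequence of $M$ blocks. Its *plaintext* is the string of their $F_s$-values, and its *value* is $\mathit{Dec}$ of the plaintext. An input $x$ consists of $\lambda+2$ words. The values of the first $\lambda$ words form $U$, and those of the last two form $V\in\Gamma$. For every $s$, a uniform $x$ gives a uniform pair $(U,V)$.

### 5.2 From a plan to a network

Take either balanced plan. Let $G$ act on the eight *tracks* $\Omega=\Gamma\times\{0,1\}$. For $\gamma\in\Gamma$, the map $S_\gamma(c,t)=(c+\gamma,t)$ is an even permutation.

For each router, form a sequence of instructions in three *phases*, with respective products

$$S_V,\qquad S_{d(U)},\qquad S_V.$$

The total product is $S_{d(U)}$. We build each phase in two steps.

1. Apply Lemma 2 to each of the two bits of the required shift, viewed as a function of the plaintexts. This gives polynomially many *outer* instructions, each reading one plaintext bit. Phase 2 reads only the $U$-words, and phases 1 and 3 read only the $V$-words.
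2. Replace each outer instruction by an *inner* program of length at most $T_0$ with the same product. This program reads $s$ and the relevant block, and comes from applying Lemma 2 to $F$.

Let $\theta_1,\dots,\theta_L$ be the resulting sequence. Once $s$ is fixed, each $\theta_\ell$ depends on at most one bit of $x$. Replace the router by *track nodes* $(\ell,w)$, for $0\le\ell\le L$ and $w\in\Omega$, wired as follows:

- $(0,(c,t))$ is a copy of $\mathit{in}_c$;
- for $\ell\ge1$, $(\ell,w)$ is a switch with active premise $(\ell-1,\theta_\ell^{-1}(w))$;
- $\mathit{out}_c$ is a copy of $(L,(c,0))$.

This defines $W_s$. Its node set has polynomial size and does not depend on $s$.

From any track node, the active premises form a path down to a router input. The path from $\mathit{out}_c$ ends at $\mathit{in}_{c+d(U)}$. Hence each node of the plan has the same value in $W_s$ on $x$ as it has in the plan on $U$. An active cycle in $W_s$ would give one in the plan, so loop-freeness is preserved. Conjunctiveness is preserved because only switches were added.

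**Lemma 7** *Let $(\ell,w)$ be a track node, counting $\ell=0$ as part of phase 1. Let $\pi$ be the product of the instructions of its phase up to position $\ell$, and let $\psi\in\Gamma$ be the first coordinate of $\pi^{-1}(w)$.*

*(i) The node has the value of $\mathit{in}_\psi$ in phase 1, of $\mathit{in}_{\psi+V}$ in phase 2, and of $\mathit{out}_{\psi+V}$ in phase 3.*

*(ii) Suppose we are given the words read in that phase and their plaintexts, but not $s$. For any $\alpha:\Gamma\to\{0,1\}$, we can efficiently construct a circuit of depth at most $\Delta$ whose value at $s$ is $\alpha(\psi)$.*

**Proof:** For (i), follow the active premises to the start of the phase. This reaches a track with first coordinate $\psi$. Undoing the earlier phases leads to the input with index $\psi$, $\psi+V$ or $\psi+V+d(U)$, respectively. The last of these has the value of $\mathit{out}_{\psi+V}$.

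For (ii), $\pi$ consists of some complete inner programs followed by part of one more. The plaintexts determine the product of the complete ones. The remaining part has at most $T_0$ instructions, each reading a key bit or a bit of a known block. The choice of $\Delta$ gives the claim. ■

### 5.3 The labels are indistinguishable from noise

**Proof of Theorem 2:** We describe an efficient simulator that answers a query $v$ using a source of blocks, without knowing $s$. It makes words in two ways.

- For an *open* word, it chooses a uniform plaintext and draws a block for each of these constants.
- For a word *keyed to a circuit $\varphi$*, it samples the projections of Lemma 6 and draws a block for each.

In the second and third cases below, $\psi$ is as in Lemma 7, and part (ii) of that lemma supplies the circuits from the open words and their chosen plaintexts.

*Case 1: $v$ is a node of the plan.* Make all words open. Compute $U$ from the chosen plaintexts, and return the label $f_v(U)$.

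*Case 2: $v$ is a track node in phase 1.* Since the plan is balanced, there are strings $\tau_c$ with $f_{\mathit{in}_c}(U\oplus\tau_c)=f_{\mathit{in}_0}(U)$ for all $U$. Make the $V$-words open and choose $U_0$ uniformly. Key the $U$-words to the bits of $U_0\oplus\tau_\psi$. Return the label $f_{\mathit{in}_0}(U_0)$.

*Case 3: $v$ is a track node in phase 2 or 3.* Make the $U$-words open and compute $U$ from the chosen plaintexts. Choose $V_0\in\Gamma$ uniformly, and key the $V$-words to the bits of $V_0+\psi$. Return the label $f_{\mathit{in}_{V_0}}(U)$ in phase 2, and $f_{\mathit{out}_{V_0}}(U)$ in phase 3.

In each case, $x$ is the concatenation of the words.

*Suppose the source is keyed,* and fix $s$. The open words are uniform and have the chosen plaintexts. Conditioned on them, $\psi$ is fixed, so the prescribed string $U_0\oplus\tau_\psi$ or $V_0+\psi$ is uniform. By Lemma 6, the plaintexts of the keyed words are jointly within $2^{-\Omega(\lambda)}$ of uniform. Given those plaintexts, the blocks are independent uniform preimages under $F_s$. Thus $x$ is within $2^{-\Omega(\lambda)}$ of uniform.

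The label is correct unless $U$ is exceptional. In Case 1 this is condition 1 of Definition 3. In Case 2 we have $U=U_0\oplus\tau_\psi$, so by Lemma 7(i) the value of $v$ is

$$f_{\mathit{in}_\psi}(U_0\oplus\tau_\psi)=f_{\mathit{in}_0}(U_0).$$

In Case 3 we have $\psi+V=V_0$, and Lemma 7(i) again gives the returned label. Each answer is therefore within $2^{-\Omega(\lambda)}$ of an answer of the real oracle. The simulator uses fresh randomness for each query, so over polynomially many adaptive queries the total distance is negligible.

*Suppose the source is uniform.* Each block of $x$ is a fresh uniform block with certain bits flipped. Which bits are flipped depends only on the simulator's coins and on earlier blocks. So $x$ is uniform even when conditioned on all those coins.

The label depends only on the coins, through the chosen plaintexts, $U_0$ and $V_0$. It is therefore independent of $x$. Define $p_v$ to be the probability that it is 1. The simulator is now exactly the noise oracle, and $p_{\mathit{top}}=\frac12$.

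A distinguisher for the two oracles would thus distinguish the two sources, contrary to Lemma 5. Lemmas 3 and 4 supply the conjunctive and the loop-free versions. ■

## 6 Three labels per description suffice

Theorem 1 uses the standard model, in which each example has a fresh description. For short clauses, this feature cannot be relaxed much. The following is the familiar elimination argument [Valiant, 1984; De Raedt and Džeroski, 1994], included to mark the limit of the lower bound.

**Proposition 1** *Let $\mathcal C$ be a known polynomial-size set of clauses of bounded length. Suppose that each has at most $r$ recursive literals, and that all recursive calls are goals $\mathit{holds}(o,v)$ with $v\in N$. If each description comes with $r+1$ independent uniform labeled goals, then programs $P\subseteq\mathcal C$ are pac-learnable for every distribution on descriptions.*

**Proof:** Delete a clause whenever an example refutes one of its ground instances. This means that the nonrecursive literals hold, the recursive literals are labeled positive, and the head is labeled negative. Output the remaining clauses. No clause of $P$ is deleted.

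Let $I(x)$ be the set of true goals for description $x$. Suppose that $I(x)$ violates a given clause with probability more than $\epsilon/|\mathcal C|$. Then each example deletes that clause with probability at least $\epsilon/(|\mathcal C||N|^{r+1})$. Polynomially many examples delete all such clauses with probability at least $1-\delta$.

In that event, $I(x)$ is closed under the hypothesis except with probability $\epsilon$ over $x$. Whenever it is closed, the hypothesis proves exactly the goals in $I(x)$, because it contains $P$. ■

## 7 Summary and related work

### 7.1 Summary

For determinate clauses of length at most four with at most two recursive literals, the results are as follows.

| Descriptions | Labeled goals per description | Status |
|---|---|---|
| arbitrary | one, fixed | cryptographically hard [Cohen, 1993] |
| uniform | one, uniform or chosen before the description is drawn | hard under LWE (Theorems 1 and 2) |
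| arbitrary | three, uniform | pac-learnable (Proposition 1) |

The second row also holds for a single local determinate clause with an unbounded number of recursive calls.

### 7.2 Related work

The closest work is Cohen [1993] and its journal development [Cohen, 1995]. Their reductions for these classes fix the goal to be the initial configuration. Kharitonov [1992] proves hardness on uniform inputs, but reveals only the output of the computation.

Rivest and Sloan [1988] learn any circuit when a teacher gives examples of its gates in topological order. Our loop-free networks also have a topological order on every input, but that order depends on the input and on the key. Theorem 2 shows that, under LWE, no schedule of lessons teaches these networks. Circuits with cycles that nevertheless compute well-defined functions were studied by Rivest [1977] and Malik [1994].

Joshi *et al.* [2026] obtain hardness results for learning from intermediate steps when the traces come from different sources. Here all labels come from one deterministic program.

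Hiding individual wires with random masks is the subject of private circuits [Ishai *et al.*, 2003]. Those constructions use random gates or a refreshed secret state. A logic program has neither, and its whole input is visible to the learner. Section 5.1 uses established methods for key-dependent encryption [Applebaum *et al.*, 2009; Barak *et al.*, 2010; Applebaum, 2011]. Our additions are the balanced plans and the router implementation, which let a deterministic program generate its own masks with every node open to inspection.

## 8 Conclusions

Under LWE, the hardness of Cohen's two recursive classes does not depend on hiding the subgoals from the learner. It persists under the uniform distribution, and even when the learner selects which subgoal to see next.

The result has two limits. It uses LWE in place of the number-theoretic assumptions behind Cohen's theorems. It also uses nonlinear recursion, since AND nodes drive the doubling in Section 4, so it does not cover the linear recursive subclass. For short clauses with two recursive calls, one uniform label per description is too few and three are enough. We do not know whether two suffice.
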